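# Semi-parametric cointegration: Efficient estimation when the nonparametric part is additive

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent observations, Yu, Mammen and Park showed that an additive model for the nonparametric part of a partially linear regression can lower the asymptotic variance of the linear part. We show that for integrated covariates additivity affects the rate. The covariates are unit-root processes of any fixed dimension, not cointegrated among themselves, and the errors are i.i.d. and independent of them. The information bound for the linear coefficient is random and of order $n^2$. It is given by the distance between one Brownian motion and the additive functions of another, and we prove that this distance is almost surely positive. Under regularity conditions on the covariate densities, least squares with bin indicators converges at rate $n$ for every positive Hölder exponent of the additive components, and attains the bound for normal errors. For exponents above $1/3$, a one-step correction attains the bound for an unknown symmetric error density with finite Fisher information and fourth moment. If one bivariate interaction of unknown form is added, no estimator converges uniformly at rate $n$.

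## 1. Introduction

Yu, Mammen and Park [20] asked how much the parametric part of a regression gains when structure is imposed on the nonparametric part. They compared the partially linear model
$$Y_t=X_t^\top\beta+m(Z_{1t},\dots,Z_{dt})+\epsilon_t \tag{1}$$
with its additive submodel
$$Y_t=X_t^\top\beta+m_1(Z_{1t})+\dots+m_d(Z_{dt})+\epsilon_t,\qquad 1\le t\le n, \tag{2}$$
where $X_t\in\mathbb R^p$ and $Z_t\in\mathbb R^d$. For i.i.d. data the gain is ordinarily a constant factor. It is infinite in the exceptional case where $X$ is an exact non-additive function of $Z$. They expected their theory to carry over to time series.

We study time series in which $X_t$ and $Z_t$ both behave like random walks, so that (2) is a semi-parametric cointegrating relation. Here the exceptional case becomes the rule. For $d\ge2$, the limiting path of $Z$ is one-to-one outside a null set of times, so the limiting path of $X$ is an exact function of it. The question is whether it is also an *additive* function. This is not obvious, since the components may be arbitrarily irregular and may depend on the path.

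We prove that it is not, and we determine the resulting information bound. In model (2), $\beta$ can be estimated at the rate $n$ of linear cointegration, for every fixed $d$. This is impossible in model (1) when $d\ge2$, and it is already impossible when one interaction is added to (2). For normal errors we attain the bound at every Hölder exponent $s>0$. For an unknown symmetric error density with finite Fisher information and fourth moment, we attain it when $s>1/3$. Unlike [20], we assume nothing about the smoothness of the least favorable direction.

Throughout, the errors are i.i.d. and independent of the whole covariate process. Lagged responses and endogenous regressors are therefore excluded. The covariates have a nondegenerate Brownian limit. The estimation results also require smooth covariate densities, as specified in Assumptions A and B.

Optimal inference for linear cointegration is due to Phillips [16] and Jeganathan [11], and adaptive estimation was studied in [10, 11]. Kernel regression on one integrated covariate was developed in [13, 19]. Dong and Linton [7] treat additive models with one unit-root regressor. Schienle [18] treats additive models with many nonstationary covariates by smooth backfitting, relying on recurrence of pairs. A pair of random walks, however, visits a bounded set only about $\log n$ times.

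Closest to our problem are Chen, Gao and Li [3] and Gao and Phillips [9], who study partially linear models with a nonstationary nonparametric covariate. In [3], $d=1$, $X_t$ is a function of $Z_t$ plus a stationary term, and the rate is $\sqrt n$. Remarks 2.1 and 3.2 of [3] leave open both a random walk $X_t$ and the question of efficiency. We treat efficiency for a random walk $X_t$, with any fixed $d$.

## 2. Semi-parametric efficiency

We identify a vector $v\in\mathbb R^n$ with the step function $u\mapsto v_{\lceil nu\rceil}$ in $L_2[0,1]$. Put $W^n(u)=n^{-1/2}X_{\lceil nu\rceil}$ and $B^n(u)=n^{-1/2}Z_{\lceil nu\rceil}$. The law of the covariates does not depend on $\beta$ or the $m_j$. In this section we need one condition on it.

**A1.** $(W^n,B^n)$ converges in distribution, in the uniform metric, to a $(p+d)$-dimensional Brownian motion $(W,B)$ with positive definite covariance matrix.

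For $0<s\le1$ and $\Lambda>0$, let $\mathcal M(s,\Lambda)$ consist of the functions $f:\mathbb R\to\mathbb R$ with $|f(x)-f(y)|\le\Lambda|x-y|^s$ whenever $|x-y|\le1$. These need not be bounded or integrable. The intercept is absorbed in the $m_j$. If the errors have an absolutely continuous density $g$, write $\varphi=g'/g$ and $I_g=\int\varphi^2g$.

The following calculation motivates the bound. Change $\beta$ by $b/n$, and change $m_j(z)$ by $n^{-1/2}f_j(z/\sqrt n)$ with $f_j$ smooth. Given the covariates, the Fisher information in this direction approaches
$$I_g\int_0^1\Big\{b^\top W(u)+\sum_jf_j(B_j(u))\Big\}^2du .$$
Minimizing over the $f_j$ leads to the random spaces
$$H_j=\{f(B_j):f\text{ Borel}\}\cap L_2[0,1],\qquad \mathcal H=H_1+\dots+H_d .$$
Let $\Pi$ be the orthogonal projection onto the closure of $\mathcal H$, applied coordinatewise, and define
$$\tilde W=W-\Pi W,\qquad \mathcal I=\int_0^1\tilde W\tilde W^\top du .$$

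**Theorem 1.** *Let $(W,B)$ be a Brownian motion with positive definite covariance matrix. Almost surely, $\mathcal H$ is closed and $\mathcal I$ is positive definite.*

Thus $\Pi W=\sum_j\eta_j(B_j)$ for random functions $\eta_j$, which give the least favorable direction. They solve backfitting equations in which conditional expectation is replaced by averaging against the local time $L_j(du,x)$ of $B_j$ at level $x$:
$$\eta_j(x)\,L_j([0,1],x)=\int_0^1\Big\{W(u)-\sum_{k\ne j}\eta_k(B_k(u))\Big\}L_j(du,x)\quad\text{for a.e. }x.$$

Below, $N$ is a standard normal $p$-vector independent of $(W,B)$. A *loss* is a bounded continuous function $\ell\ge0$ on $\mathbb R^p$ with convex, symmetric sublevel sets. Infima are over all estimators, which may use $g$ and the law of the covariates.

**Theorem 2.** *Assume A1 and $I_g<\infty$.*

*(i) In model (2), for every $s\in(0,1]$, $\Lambda>0$ and loss $\ell$,*
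$$\liminf_{n\to\infty}\ \inf_{T}\sup_{\beta\in\mathbb R^p,\ m_j\in\mathcal M(s,\Lambda)}E\,\ell\{n(T-\beta)\}\ \ge\ E\,\ell\{(I_g\mathcal I)^{-1/2}N\}. \tag{3}$$

*(ii) Let $d\ge2$, and add to (2) a term $m_{12}(Z_{1t},Z_{2t})$. Let $m_{12}$ range over the functions in $C_c^\infty(\mathbb R^2)$ whose derivatives up to a given finite order are bounded by $\Lambda$. Then, for every $M<\infty$,*
$$\inf_T\sup_{\beta,\,m_j,\,m_{12}}\Pr(n|T-\beta|>M)\to1 .$$

Part (ii) also applies to model (1) over the corresponding smoothness classes. Together with Theorem 4 below, it shows that among hierarchical interaction models in $Z_1,\dots,Z_d$, only those without interactions retain the rate $n$. All proofs are in the Appendix.

## 3. Semi-parametric efficient estimation

We first obtain the limit of an empirical additive projection. We then use it to construct a profile estimator, and finally correct that estimator for non-normal errors.

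### 3.1. Additive projections along a random path

Fix $0<\gamma<1/2$, and choose integers $r_n$ such that $h=\sqrt n\,2^{-r_n}\asymp n^{-\gamma}$. The intervals $[ih,(i+1)h)$, $i\in\mathbb Z$, are called *bins*. Let $H_j^n$ be the space of vectors $(f(Z_{jt}))_{t\le n}$ with $f$ constant on each bin. Let $P$ be the $n\times n$ projection matrix onto $H_1^n+\dots+H_d^n$. With $X$ the matrix whose rows are $X_t^\top$, put
$$\tilde X=(I-P)X,\qquad \hat{\mathcal I}=n^{-2}\tilde X^\top\tilde X,\qquad \tilde W^n(u)=n^{-1/2}\tilde X_{\lceil nu\rceil}.$$

**Assumptions A** consist of A1 and the following conditions, with constants independent of $n$.

**A2.** $Z_t$ is adapted to a filtration $(\mathcal F_t)_{t\ge0}$, and there are $q_0$ and $C$ with this property. For $t-t'\ge q_0$, given $\mathcal F_{t'}$, each coordinate and each pair of distinct coordinates of $Z_t/\sqrt{t-t'}$ has a density that is bounded by $C$ and Lipschitz with constant $C$.

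**A3.** Given all other covariate values in the sample, $Z_{jt}$ has an absolutely continuous density. Its logarithmic derivative at $Z_{jt}$, denoted $S_{jt}$, satisfies $ES_{jt}^2\le C$.

For example, let $(X_t,Z_t)$ be a random walk from zero with centered increments $v_t$ of finite variance. Suppose their density $f$ is positive and $C^1$, with $E|\nabla\log f(v_1)|^2<\infty$. Then A1 is Donsker's theorem. A3 holds because $S_{jt}$ is a coordinate of $\nabla\log f(v_t)-\nabla\log f(v_{t+1})1\{t<n\}$. Since $\nabla f$ is integrable, the characteristic function of $v_1$ is bounded in modulus by $(1+c|\xi|^2)^{-1/2}$ for some $c>0$. Fourier inversion then gives A2 with $q_0=4$.

The assumptions also hold for centered stationary Gaussian increments with a continuous, positive definite spectral density. In that case A2 and A3 follow because the covariance matrix of $(v_1,\dots,v_n)$ has eigenvalues bounded away from zero.

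**Theorem 3.** *Under A1 and A2, $\tilde W^n$ converges in distribution to $\tilde W$ in $L_2[0,1]^p$. In particular, $\hat{\mathcal I}\Rightarrow\mathcal I$.*

The matrix $P$ is built from about $n^{1/2+\gamma}$ indicators, and this exponent may be arbitrarily close to one. The theorem says that they remove no more information than the slowly varying perturbations of Section 2.

For i.i.d. covariates, the theory of additive projections rests on compactness of conditional expectation operators, usually deduced from bivariate densities [2, 15]. We follow that outline. But the occupation measure of $(B_j,B_k)$ is singular, so both compactness and identifiability need different proofs.

### 3.2. Profiling under normal errors

The profile least squares estimator is
$$\hat\beta=(\tilde X^\top\tilde X)^{-1}\tilde X^\top Y.$$
It is the coefficient of $X$ in the regression of $Y$ on $X$ and all bin indicators, with no trimming. Let $\hat\epsilon_t$ be the residuals and $\hat\sigma^2=n^{-1}\sum_t\hat\epsilon_t^2$. Estimators are defined arbitrarily when a required inverse does not exist.

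**Theorem 4.** *Assume A1–A3, $E\epsilon_1=0$ and $E\epsilon_1^2=\sigma^2\in(0,\infty)$. Let $0<s\le1$ and $1/(2+2s)<\gamma<1/2$. Along every sequence of parameters $\beta\in\mathbb R^p$, $m_j\in\mathcal M(s,\Lambda)$,*
$$\big(n(\hat\beta-\beta),\ \hat{\mathcal I},\ \hat\sigma^2\big)\Rightarrow\big(\sigma\mathcal I^{-1/2}N,\ \mathcal I,\ \sigma^2\big).$$

The usual Wald statistic is therefore asymptotically $\chi_p^2$. For normal errors $I_g=\sigma^{-2}$, so $\hat\beta$ attains (3) for every $s>0$.

The requirement $s>0$ cannot be dropped. For $s=0$, add to $m_1$, in the prior used to prove Theorem 2, a step function with independent, equally likely values $\pm\Lambda/4$. Take the steps so short that, with probability tending to one, no two $Z_{1t}$ share a step. The same proof gives (3) with $g$ replaced by its convolution with this two-point law. For normal $g$ the convolution has strictly smaller Fisher information.

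### 3.3. Adaptation to the error density

We use a one-step correction in the manner of Bickel [1], with a penalized least squares estimate of the score as in Cox [4]. Let $w_t^\top$ be the rows of $w=\tilde X(\tilde X^\top\tilde X)^{-1/2}$, with $w=0$ if the inverse does not exist. Define
$$\zeta=\sum_t|w_t|^2P_{tt}+\max_t|w_t|^2+n^{-1}\operatorname{tr}P,\qquad k_n=\max\{1,\lceil\log(1/\zeta)\rceil\}.$$
Fix a dense sequence $(a_i)$ in $(0,\infty)$. Let $\psi_i(x)=(1+a_i)^{-3}\sin(a_ix)$ and $\Psi=(\psi_1,\dots,\psi_{k_n})^\top$. Put
$$\hat G=\frac1n\sum_t\Psi(\hat\epsilon_t)\Psi(\hat\epsilon_t)^\top+k_n^{-1}I,\qquad \hat b=\frac1n\sum_t\Psi'(\hat\epsilon_t),\qquad \hat c=\hat G^{-1}\hat b .$$
With $\hat I_g=\hat c^\top\hat b$, the estimator is
$$\tilde\beta=\hat\beta+\hat I_g^{-1}(\tilde X^\top\tilde X)^{-1}\sum_t\tilde X_t\,\hat c^\top\Psi(\hat\epsilon_t).$$

**Assumptions B.**

**B1.** The density $g$ is symmetric, $I_g<\infty$ and $E\epsilon_1^4<\infty$.

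**B2.** The scores in A3 satisfy $ES_{jt}^6\le C$.

B2 holds in the Gaussian example. It holds in the random walk example when $E|\nabla\log f(v_1)|^6<\infty$.

**Theorem 5.** *Assume A1–A3, B1 and B2. Let $1/3<s\le1$ and $2/(3+3s)<\gamma<1/2$. Along every sequence of parameters $\beta\in\mathbb R^p$, $m_j\in\mathcal M(s,\Lambda)$,*
$$\big(n(\tilde\beta-\beta),\ \hat{\mathcal I},\ \hat I_g\big)\Rightarrow\big((I_g\mathcal I)^{-1/2}N,\ \mathcal I,\ I_g\big).$$

Under these conditions the right side of (3) is the exact asymptotic minimax risk. It is attained without knowing $g$ or the dynamics of the covariates. We leave open whether it is attainable for non-normal errors when $s\le1/3$.

## Appendix

A *rational interval* is a nondegenerate closed interval with rational endpoints. Let $O_j$ be the interior of $B_j([0,1])$. We use two almost sure properties of Brownian motion.

**(F1)** The local time $L_j(J,x)$ is jointly continuous in $x$ and the endpoints of $J$, and $\int_Jf(B_j)\,du=\int f(x)L_j(J,x)\,dx$. For rational $J$, it is positive exactly when $x$ is interior to $B_j(J)$ [12, Chapter 22].

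**(F2)** Each $B_j$ attains its maximum and its minimum once, in $(0,1)$. Call these its *extremal times*. No time is extremal for two coordinates. Otherwise the convex hull of the corresponding planar Brownian path would have a corner, whereas its boundary is $C^1$ [5].

By Skorokhod's representation, we assume that the convergence in A1 is almost sure, and we adjoin independent errors. Constants $C,c>0$ may change from line to line.

### A.1. A bound at fine scales

The *cells of level $r$* are the intervals $[i2^{-r},(i+1)2^{-r})$. Those of level $r_n$ are the bins divided by $\sqrt n$. Fix a positive integer $R$, a rational interval $J\subset[0,1]$ and indices $j,k$. Let $\mathcal S_r\subset L_2[-R,R)$ be the step functions of level $r$, extended by zero, and let $Q_r$ be the projection onto $\mathcal S_r$. Put
$$A^n(f,\chi)=\int_Jf(B_j^n)\chi(B_k^n)\,du,\qquad A(f,\chi)=\int_Jf(B_j)\chi(B_k)\,du .$$
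Let $\delta_r^n$ be the supremum of $|A^n(f,\chi)|$ over unit vectors $f\in\mathcal S_{r+1}\ominus\mathcal S_r$ and $\chi$. Here $\chi\in\mathcal S_{r+1}$ if $j\ne k$, and $\chi\in\mathcal S_r$ if $j=k$.

**Lemma 1.** *Under A2, $E\delta_r^n\le C2^{-cr}$ for all large $n$ and all $0\le r\le r_n$.*

*Proof.* Put $\theta=\gamma+1/2<1$, $\kappa=\min(1/2,\,2/\theta-2)$ and $\lambda=2^{-\kappa r}$. Since $2^r\le Cn^\theta$,
$$2^{-r}\le\lambda^2,\qquad 2^r/n\le C\lambda^{1/2}.$$
Divide $\{1,\dots,n\}$ into consecutive blocks $T_i$ of length $q=\lceil\lambda n\rceil$, the last possibly shorter. There are at most $2^r$ blocks, and $q\ge q_0$ for large $n$.

*Occupation counts.* For a coordinate $l$, a cell $K$ of level $r$ and a set $T$ of consecutive times, let
$$\nu_l(K,T)=2^rn^{-1}\#\{t\in T:Z_{lt}/\sqrt n\in K\}.$$
For $t'\in T$, A2 gives
$$E\{\nu_l(K,T\cap[t',n])\mid\mathcal F_{t'}\}\le\frac{2^r}{n}\Big(q_0+C\sum_{i\le|T|}2^{-r}\sqrt{n/i}\Big)\le C\Big(\frac{2^r}n+\sqrt{\frac{|T|}n}\Big)=:\mu .$$
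Expanding a power over ordered times and conditioning successively gives $E\nu_l(K,T)^a\le a!\,\mu^a$ for integers $a\ge1$. This is Khas'minskii's argument.

Let $\nu_*$ be the maximum of the counts over coordinates, cells in $[-R,R)$ and blocks. Let $\nu^*$ be the corresponding maximum with $T=\{1,\dots,n\}$. Then
$$E\nu_*^a\le C_a2^{2r}\lambda^{a/2},\qquad E(\nu^*)^a\le C_a2^r. \tag{4}$$

*Block matrices.* Use the Haar basis for $f$ and normalized cell indicators for $\chi$. Then $\delta_r^n$ is the operator norm of $\sum_i\Xi_i$, where $\Xi_i=n^{-1}U_i^\top\Omega_iV_i$. The rows of $U_i$ and $V_i$ hold the values of the two bases at $Z_{jt}/\sqrt n$ and $Z_{kt}/\sqrt n$, $t\in T_i$. The nonrandom diagonal matrix $\Omega_i$ has entries in $[0,1]$ and represents the restriction to $J$.

The matrices $U_i^\top U_i/n$ and $V_i^\top V_i/n$ are diagonal, with entries at most twice the corresponding counts. Also $\Xi_i\Xi_i^\top\preceq n^{-2}\|V_i\|^2U_i^\top U_i$, and similarly for $\Xi_i^\top\Xi_i$. Hence
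$$\Big\|\sum_i\Xi_i\Xi_i^\top\Big\|+\Big\|\sum_i\Xi_i^\top\Xi_i\Big\|\le C\nu_*\nu^*. \tag{5}$$

*Conditional means.* For $i\ge2$, put $\bar\Xi_i=E(\Xi_i\mid\mathcal F_{(i-2)q})$. If $j\ne k$ and $t\in T_i$, the conditional density of $(Z_{jt},Z_{kt})/\sqrt n$ has Lipschitz constant at most $C\lambda^{-3/2}$. Since $f$ integrates to zero on each cell of level $r$,
$$\big|E\{f(Z_{jt}/\sqrt n)\chi(Z_{kt}/\sqrt n)\mid\mathcal F_{(i-2)q}\}\big|\le C\lambda^{-3/2}2^{-r}\|f\|_1\|\chi\|_1\le C\lambda^{1/2}.$$
If $j=k$, then $f\chi$ integrates to zero on each such cell, and the univariate density gives the same final bound. Thus $\sum_{i\ge2}\|\bar\Xi_i\|\le C\lambda^{1/2}$.

*Martingale terms.* The matrices $D_i=\Xi_i-\bar\Xi_i$, $i\ge2$, are martingale differences along even $i$ and along odd $i$. For $a\ge2$, the inequality of Pisier and Xu [17] states that matrix martingale differences satisfy
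$$E\Big\|\sum D_i\Big\|_a^a\le C_aE\Big\{\Big\|\Big(\sum D_iD_i^\top\Big)^{1/2}\Big\|_a^a+\Big\|\Big(\sum D_i^\top D_i\Big)^{1/2}\Big\|_a^a\Big\}.$$
Here $\|\cdot\|_a$ is the Schatten norm, and $C_a$ does not depend on the dimension.

Our matrices have dimensions at most $C2^r$. Also $D_iD_i^\top\preceq2\Xi_i\Xi_i^\top+2\bar\Xi_i\bar\Xi_i^\top$, and similarly for the transposes. By (4), (5) and Cauchy–Schwarz, the right side is at most $C_a2^{3r}\lambda^{a/4}$. The first block is bounded directly by (5). Therefore $E\delta_r^n\le C_a2^{3r/a}\lambda^{1/4}$. Take an integer $a\ge24/\kappa$. ∎

Let $L_j^n(J,\cdot)$ be the histogram of level $r_n$ of the occupation measure of $B_j^n$ on $J$. The first assertion below is a uniform local time law of the kind proved by Duffy [6].

**Lemma 2.** *Under A1 and A2, $L_j^n(J,\cdot)\to L_j(J,\cdot)$ uniformly on $[-R,R)$, in probability. For $j\ne k$, the form $A$ is almost surely compact on $L_2[-R,R)$, and $A^n(Q_{r_n}\cdot,Q_{r_n}\cdot)\to A$ in operator norm, in probability.*

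*Proof.* Write $A_r^n=A^n(Q_r\cdot,Q_r\cdot)$ and $A_r=A(Q_r\cdot,Q_r\cdot)$. We have
$$A_{r+1}^n-A_r^n=A^n\big((Q_{r+1}-Q_r)\cdot,Q_{r+1}\cdot\big)+A^n\big(Q_r\cdot,(Q_{r+1}-Q_r)\cdot\big).$$
Lemma 1, applied to $(j,k)$ and $(k,j)$, bounds the expected norm by $C2^{-cr}$. Thus $E\|A_{r_n}^n-A_r^n\|\le C2^{-cr}$.

For fixed $r$, $A_r^n\to A_r$ almost surely, because Brownian motion spends no time at cell boundaries. By Fatou's lemma, $\sum_r\|A_{r+1}-A_r\|<\infty$ almost surely. The form $A$ is bounded by (F1), so it is the norm limit of the finite-rank forms $A_r$. This proves the assertions about $A$.

The histograms of levels $r$ and $r+1$ differ by at most $\delta_r^n$, taken with $j=k$. For fixed $r$, the histogram converges to $Q_rL_j(J,\cdot)$, which tends uniformly to $L_j(J,\cdot)$ as $r\to\infty$. The same telescoping proves the first assertion. ∎

It suffices to prove convergence in probability along a further subsequence of any given subsequence. We may therefore assume that the limits in Lemma 2 hold almost surely, for all $R,J,j,k$ at once.

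### A.2. The additive spaces

**Lemma 3.** *Almost surely, the following hold, also along every subsequence.*

*(a) Every element of $H_j$ is a norm limit of elements of $H_j^n$.*

*(b) If $F^n\in H_j^n$ converges weakly to $F$, then $F\in H_j$.*

*(c) If $j\ne k$, $F^n\in H_j^n$ converges weakly to zero, and $G^n\in H_k^n$ is bounded in norm, then $\langle F^n,G^n\rangle\to0$. The same holds for $F^n\in H_j$ and $G^n\in H_k$.*

*Proof.* (a) The functions $f(B_j)$ with $f\in C_c(\mathbb R)$ are dense in $H_j$. Replace $f$ by its cell averages and $B_j$ by $B_j^n$.

(b) Write $F^n=f^n(B_j^n)$, with $f^n$ a step function of level $r_n$. Let $K$ be a half-open interval with dyadic endpoints and closure in $O_j$. By (F1) and Lemma 2, for large $n$,
$$\int_K(f^n)^2\,dx\le C_K\|F^n\|^2. \tag{6}$$
So every subsequence has a further subsequence along which $f^n$ converges weakly to some $f$ on every such $K$. If $J$ is rational and $B_j(J)$ lies in the interior of $K$, then
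$$\int_JF^n\,du=\int_Kf^nL_j^n(J,x)\,dx\to\int_Jf(B_j)\,du .$$
Hence $F=f(B_j)$ almost everywhere. If $F=0$, then $f=0$ on $O_j$, so the whole sequence $f^n1_K$ converges weakly to zero.

(c) Write $G^n=\chi^n(B_k^n)$. Suppose that a rational interval $J$ contains no extremal time of $B_j$ or $B_k$. For suitable $K$ and $K'$ as above and large $n$,
$$\int_JF^nG^n\,du=A^n(f^n1_K,\chi^n1_{K'}).$$
The first argument is weakly null, and the second is bounded by (6). Lemma 2 shows that the integral tends to zero.

Now let $J$ be a small rational neighborhood of one of the four extremal times $u$. By (F2), one of the two coordinates is interior to its range at $u$. Say it is $B_k$; the other case is symmetric. Applying (6) on a fixed neighborhood of $B_k(u)$ gives
$$\limsup_n\int_J(G^n)^2\,du\le C\sup_xL_k(J,x),$$
with $C$ independent of the small interval $J$. The right side tends to zero as $J$ shrinks to $u$. Cauchy–Schwarz completes the proof. For $H_j$ and $H_k$, use the same argument with $B,L,A$ in place of $B^n,L^n,A^n$. ∎

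The assertion about $H_j$ and $H_k$ holds for every nondegenerate Brownian motion in every dimension, because Gaussian random walks satisfy A1 and A2. By scaling and translation it holds on every rational time interval.

Call $(f_1,\dots,f_d)$ a *relation on $J$* if each $f_j(B_j)$ is in $L_2(J)$ and $\sum_jf_j(B_j)=0$ almost everywhere on $J$. The $f_j$ may depend on the whole path.

**Lemma 4.** *For a nondegenerate Brownian motion, almost surely every relation on $[0,1]$ has each $f_j$ almost everywhere constant on $O_j$.*

*Proof. Step 1: finite dimension.* The relations on a rational interval, regarded as tuples $(f_j(B_j))_j$, form a finite-dimensional space. Otherwise there would be an orthonormal sequence of them, $(F_1^n,\dots,F_d^n)$. Its components are weakly null, so Lemma 3(c) would give $0=\|\sum_jF_j^n\|^2=1+o(1)$.

*Step 2: translations.* Fix $f_j\in L_2(\mathbb R)$ and a continuous path $\omega:J\to\mathbb R^d$. Suppose each coordinate of $\omega$ has a bounded occupation density that is positive inside its range. Let
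$$\Theta=\Big\{y\in\mathbb R^d:\ \sum_jf_j(y_j+\omega_j)=0\text{ a.e. on }J\Big\}.$$
This set is closed, by continuity of translation in $L_2$. We claim that, for almost every $y\in\Theta$, each $f_j$ is almost everywhere constant on $y_j+\omega_j(J)$.

A subset of a line has only countably many isolated points. By Fubini's theorem, for almost every $y\in\Theta$ and each coordinate vector $e_j$, there are nonzero $\alpha_i\to0$ with $y+\alpha_ie_j\in\Theta$. Subtracting the two identities gives $f_j(x+\alpha_i)=f_j(x)$ for almost every $x\in y_j+\omega_j(J)$. The distributional derivative of $f_j$ therefore vanishes inside this interval, which proves the claim.

*Step 3: counting dimensions.* Fix rationals $0<a<b<1$ and rational intervals $K_1,\dots,K_d$. Put $T=[0,a]\cup[b,1]$. Work on the event that $L_j(T,\cdot)>0$ on $K_j$ for every $j$. Let $\mathcal N_0\subset L_2(\mathbb R)^d$ consist of the tuples $(f_j1_{K_j})_j$ obtained from relations on $T$. The event and the space are determined by the path on $T$. By Step 1, $\mathcal N_0$ is finite-dimensional.

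Take disjoint rational intervals $J_1<\dots<J_M$ in $(a,b)$. Let $\mathcal N_i$ consist of the elements of $\mathcal N_{i-1}$ that are relations on $J_i$. These spaces are built from kernels and images of measurable random operators, so their dimensions are measurable. Say that a tuple is *trivial on $J$* if each $f_j$ is almost everywhere constant on $B_j(J)$.

Condition on the path on $T\cup J_1\cup\dots\cup J_{i-1}$ and on its increments within $J_i$. This fixes $\mathcal N_{i-1}$. The position at the left endpoint of $J_i$ still has a nondegenerate normal law, since there is an unobserved time interval on each side of $J_i$. Apply Step 2 to each element of a basis of $\mathcal N_{i-1}$. We conclude that almost surely, if $\mathcal N_i=\mathcal N_{i-1}$, then all elements of this space are trivial on $J_i$.

The chain $\mathcal N_0\supset\dots\supset\mathcal N_M$ has at most $\dim\mathcal N_0$ strict inclusions. If also $B([a,b])\subset\prod_jK_j$, every relation on $[0,1]$ yields an element of $\mathcal N_M$. It is therefore nontrivial on at most $\dim\mathcal N_0$ of the $J_i$. Almost surely, this holds for all the countably many choices made above.

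*Step 4: conclusion.* Fix such a path and a relation on $[0,1]$. Call $u\in(0,1)$ *singular* if the relation is nontrivial on every rational neighborhood of $u$. By (F1), every time in $(0,1)$ that is not extremal lies in an interval $(a,b)$ to which Step 3 applies. That interval contains at most $\dim\mathcal N_0$ singular times. Hence there are only countably many singular times.

For $x\in O_j$, the measure $L_j(du,x)$ is nonzero and has no atoms. Its support thus contains a nonsingular time in $(0,1)$. So the relation is trivial on some rational $J$ with $L_j(J,x)>0$. Then $x$ is interior to $B_j(J)$, and $f_j$ is almost everywhere constant near $x$. Since $O_j$ is connected, the lemma follows. ∎

**Proof of Theorems 1 and 3.** We claim that almost surely there is $c>0$ such that, for large $n$ and all $F_j\in H_j^n$ with integral zero,
$$\Big\|\sum_jF_j\Big\|^2\ge c\sum_j\|F_j\|^2. \tag{7}$$
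Otherwise, along a subsequence there are such $F_j^n$ with $\sum_j\|F_j^n\|^2=1$ and $\|\sum_jF_j^n\|\to0$. Pass to weak limits. By Lemma 3(b) they form a relation. They have integral zero, so they vanish by Lemma 4. Lemma 3(c) then gives $\|\sum_jF_j^n\|^2\to1$, a contradiction.

By Lemma 3(a), (7) also holds for the closed spaces $H_j$. Thus $\mathcal H$ is closed. If $b^\top\mathcal Ib=0$, it follows that $b^\top W=\sum_jf_j(B_j)$ with $f_j(B_j)\in H_j$. Lemma 4, applied to $(W,B)$, shows that each $b_iW_i$ is constant, so $b=0$. This proves Theorem 1.

Let $\Pi^n$ be the projection of $L_2[0,1]$ onto $\sum_jH_j^n$, and fix $F\in L_2[0,1]$. By (7), the centered components of $\Pi^nF$ are bounded. Every weak limit point $F^*$ of $\Pi^nF$ therefore lies in $\mathcal H$, by Lemma 3(b). Lemma 3(a) gives $F-F^*\perp\mathcal H$, so $F^*=\Pi F$. Moreover $\|\Pi^nF\|^2=\langle\Pi^nF,F\rangle\to\|\Pi F\|^2$, so the convergence is in norm. Consequently
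$$\tilde W^n=W^n-\Pi^nW^n\to\tilde W\quad\text{in }L_2[0,1]^p. \tag{8}$$
For the original sequence, (8) holds in probability. This proves Theorem 3. ∎

### A.3. The lower bounds

**Proof of Theorem 2.** Let $f_1,f_2,\dots$ be functions on $\mathbb R^d$. For (i), each is a $C_c^\infty$ function of one coordinate, and for each coordinate they are uniformly dense in $C_c(\mathbb R)$. For (ii), use a uniformly dense family of $C_c^\infty$ functions of $(z_1,z_2)$. Consider the submodel
$$\beta=b/n,\qquad m(z)=n^{-1/2}\sum_{i\le k}c_if_i(z/\sqrt n),$$
with prior $(b,c)\sim N(0,\tau^2I)$. The prior probability that $m$ lies outside the model tends to zero. As $\ell$ is bounded, it suffices to bound the Bayes risk.

Condition on the covariates. The mean of $Y_t$ is $n^{-1/2}\{b^\top W^n+\sum_ic_if_i(B^n)\}(t/n)$. The regressors in braces are bounded, and their Gram matrix converges to the Gram matrix $G$ of $(W,f_1(B),\dots,f_k(B))$ in $L_2[0,1]$. Since $I_g<\infty$, this regression is locally asymptotically normal with information $I_gG$.

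Under local asymptotic normality, the posterior for the above prior approaches, in total variation, a normal law with covariance $(I_gG+\tau^{-2}I)^{-1}$ [14, Chapter 6]. Let $\Sigma$ be the upper left $p\times p$ block of this matrix. By Anderson's lemma and Fatou's lemma, the lower limit of the unconditional Bayes risk is at least $E\ell(\Sigma^{1/2}N)$. The Schur complement formula gives
$$b^\top\Sigma^{-1}b=\min_c\Big\{I_g\Big\|b^\top W+\sum_{i\le k}c_if_i(B)\Big\|^2+\frac{|b|^2+|c|^2}{\tau^2}\Big\}. \tag{9}$$
Let $k,\tau\to\infty$. In case (i), (9) decreases to $I_gb^\top\mathcal Ib$, which proves (3).

For (ii), planar Brownian motion almost surely never returns to its starting point. Apply this forward and backward from a fixed time, and use Fubini's theorem. Almost surely, $u\mapsto(B_1(u),B_2(u))$ is one-to-one on a Borel set of full measure. Every element of $L_2[0,1]$ is then a Borel function of $(B_1,B_2)$, so the $f_i(B)$ have dense span. Hence $\Sigma^{-1}\to0$. The loss $\ell(x)=\min\{1,(|x|-M)_+\}$ gives the assertion. ∎

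### A.4. The estimators

Let $\rho_j$ be $m_j$ minus its Lebesgue average on each bin. Let $\rho\in\mathbb R^n$ have entries $\sum_j\rho_j(Z_{jt})$. Let $\mathcal G$ be the $\sigma$-field generated by $X$ and the bin labels of all the $Z_{jt}$. Then $P$, $w$ and $k_n$ are $\mathcal G$-measurable. Put $\tau_n=\sqrt n\,h^{1+s}$.

For a unit vector $v$, Cauchy–Schwarz bounds $v^\top\rho$ by $C\sqrt n\,h^s$, which diverges. Integration by parts gains a factor $h$.

**Lemma 5.** *Assume A3 and $ES_{jt}^a\le C$, where $a=2$ or $6$. If $v$ is $\mathcal G$-measurable and $|v|\le1$, then $(E|v^\top\rho|^a)^{1/a}\le C\tau_n$ for large $n$, uniformly in $v$ and in $m_j\in\mathcal M(s,\Lambda)$.*

*Proof.* It suffices to treat one $j$. Put $\alpha=\Lambda h^s$, so that $|\rho_j|\le\alpha$. The function $R_j(z)=\int_0^z\rho_j$ vanishes at all bin endpoints, and $|R_j|\le h\alpha$. Let $F$ be a bounded function of the covariates that depends on $Z_{jt}$ only through its bin. Integration by parts on each bin gives
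$$E\{F\rho_j(Z_{jt})\}=-E\{FR_j(Z_{jt})S_{jt}\}. \tag{10}$$

Put $T=\sum_tv_t\rho_j(Z_{jt})$ and $T_t=T-v_t\rho_j(Z_{jt})$. Then $|T-T_t|\le\alpha|v_t|$, and (10) applies to $F=v_tT_t^{a-1}$. Therefore
$$\begin{aligned}ET^a&=\sum_tE\{v_t\rho_j(Z_{jt})(T^{a-1}-T_t^{a-1})\}-\sum_tE\{v_tT_t^{a-1}R_j(Z_{jt})S_{jt}\}\\&\le(a-1)\alpha^2E(|T|+\alpha)^{a-2}+h\alpha\,E\Big\{(|T|+\alpha)^{a-1}\Big(\sum_tS_{jt}^2\Big)^{1/2}\Big\}.\end{aligned}$$
By the Hölder and Minkowski inequalities, $x=(ET^a)^{1/a}$ satisfies
$$x^a\le C\alpha^2(x+\alpha)^{a-2}+C\sqrt n\,h\alpha(x+\alpha)^{a-1}.$$
Thus $x\le C\alpha(1+\sqrt n\,h)\le C\tau_n$. ∎

**Proof of Theorem 4.** By (8) and Theorem 1, $\hat{\mathcal I}\to\mathcal I$ in probability, and with probability tending to one $w$ has orthonormal columns. On this event,
$$\Delta:=n\hat{\mathcal I}^{1/2}(\hat\beta-\beta)=w^\top\epsilon+w^\top\rho .$$
Lemma 5 gives $w^\top\rho=O_p(\tau_n)=o_p(1)$. Also
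$$|w_t|^2\le\|\hat{\mathcal I}^{-1}\|\int_{(t-1)/n}^{t/n}|\tilde W^n|^2\,du. \tag{11}$$
Since $|\tilde W^n|^2$ converges in $L_1[0,1]$ in probability, $\max_t|w_t|=o_p(1)$. Lindeberg's theorem, applied given the covariates, shows that $w^\top\epsilon$ is asymptotically standard normal and independent of $(W,B)$.

Finally, $\operatorname{tr}P=O_p(2^{r_n})=o_p(n)$ and
$$\hat\epsilon=\epsilon-P\epsilon+(I-P)\rho-w\Delta. \tag{12}$$
Hence $|\hat\epsilon-\epsilon|^2=o_p(n)$, and $\hat\sigma^2\to\sigma^2$ in probability. All bounds are uniform in the parameters. ∎

**Proof of Theorem 5.** The numbers $P_{tt}$ lie in $[0,1]$, and their average is $o_p(1)$. With (8) and (11), this gives $\zeta=o_p(1)$. Thus $k_n\to\infty$ in probability. Also $k_n\le1+\log n$, because $\zeta\ge1/n$.

Call a random quantity *negligible* if its product with every fixed power of $k_n$ is $o_p(1)$. Positive powers of $\zeta$ and of $1/n$ are negligible. We write $E_*$ and $\operatorname{var}_*$ for moments given the covariates. Each $\psi_i$ is odd, and it and its first three derivatives are bounded by one. The moment bounds below do not depend on $i$. Summing them shows that the conclusions hold uniformly for $i\le k_n$.

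*Step 1: preliminary bounds.* Put $\tilde\rho=(I-P)\rho$, $e=(I-P)\epsilon$ and $\xi=e+\tilde\rho$. Lemma 5, applied to the rows of $I-P$, gives $E\sum_t\tilde\rho_t^6\le Cn\tau_n^6$. This is of the order of a negative power of $n$, since $\gamma>2/(3+3s)$. Hence $\sum_t\tilde\rho_t^6$ and $\max_t|\tilde\rho_t|$ are negligible. So is
$$\omega:=\sum_t|w_t|^2E_*(\xi_t-\epsilon_t)^2=\sum_t|w_t|^2(\sigma^2P_{tt}+\tilde\rho_t^2).$$

Let $G=E_*\Psi(\epsilon_1)\Psi(\epsilon_1)^\top+k_n^{-1}I$, $b=E_*\Psi'(\epsilon_1)$ and $c=G^{-1}b$. By (12), $n^{-1}|\hat\epsilon-\epsilon|^2$ is negligible, and therefore so are $\hat G-G$ and $\hat b-b$. Both $G^{-1}$ and $\hat G^{-1}$ have norm at most $k_n$, so $\hat c-c$ is negligible too.

Integration by parts gives $b=-\int\Psi\varphi g$. Hence $c$ minimizes $\int(c^\top\Psi+\varphi)^2g+|c|^2/k_n$. By uniqueness of Fourier transforms, the $\psi_i$ span a dense subspace of the odd functions in $L_2(g)$. It follows that, in probability,
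$$c^\top\Psi\to-\varphi\ \text{ in }L_2(g),\qquad c^\top b\to I_g,\qquad \hat I_g\to I_g. \tag{13}$$

In Steps 2 and 3 we show that
$$D=\sum_tv_t\{\psi(\xi_t)-\psi(\epsilon_t)\}$$
is negligible, where $v$ is any column of $w$ and $\psi$ is any coordinate of $\Psi$.

*Step 2: the mean.* Given the covariates, $e_t$ is symmetric. So $x\mapsto E_*\psi(e_t+x)$ is odd, and it equals $\mu_tx+O(|x|^3)$ with $\mu_t=E_*\psi'(e_t)$. The $\mu_t$ are $\mathcal G$-measurable and bounded by one. Thus
$$|E_*D|\le\big|\{(I-P)(v_t\mu_t)_t\}^\top\rho\big|+\Big(\sum_t\tilde\rho_t^6\Big)^{1/2}.$$
This is negligible by Lemma 5 and Step 1.

*Step 3: the variance.* Regard $D$ as a function of $\epsilon$, and put $\Gamma=P(v_t\psi'(\xi_t))_t$. Then
$$\Big|\frac{\partial D}{\partial\epsilon_l}\Big|=\big|v_l\{\psi'(\xi_l)-\psi'(\epsilon_l)\}-\Gamma_l\big|\le M_l:=|v_l||\xi_l-\epsilon_l|+|\Gamma_l| .$$
As a function of $\epsilon_l$, $M_l$ is Lipschitz with constant $2\kappa_l$, where $\kappa_l=|v_l|P_{ll}+\sum_tP_{lt}^2|v_t|$. Cauchy–Schwarz and $\sum_tP_{lt}^2=P_{ll}\le1$ give $\sum_l\kappa_l^2\le4\zeta$.

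Let $\epsilon_l'$ and $\epsilon_l''$ be independent copies of $\epsilon_l$. Let $M_l''$ be $M_l$ evaluated with $\epsilon_l''$ in place of $\epsilon_l$. Replacing $\epsilon_l$ by $\epsilon_l'$ changes $D$ by at most
$$|\epsilon_l-\epsilon_l'|\,\{M_l''+2\kappa_l(|\epsilon_l|+|\epsilon_l'|+|\epsilon_l''|)\}.$$
Here $M_l''$ is independent of $(\epsilon_l,\epsilon_l')$. The Efron–Stein inequality [8] bounds the variance by half the sum of the expected squared changes. With $E\epsilon_1^4<\infty$, this gives
$$\operatorname{var}_*D\le C\sum_l(E_*M_l^2+\kappa_l^2)\le C(\omega+E_*|\Gamma|^2+\zeta).$$
Since $Pv=0$,
$$\Gamma=P\big(v_t\{\psi'(\epsilon_t)-E\psi'(\epsilon_1)\}\big)_t+P\big(v_t\{\psi'(\xi_t)-\psi'(\epsilon_t)\}\big)_t .$$
So $E_*|\Gamma|^2\le2\zeta+2\omega$, and $D$ is negligible.

*Step 4: conclusion.* By (12), $\hat\epsilon_t=\xi_t-w_t^\top\Delta$, and $\Delta=O_p(1)$ by Theorem 4. Taylor's formula gives
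$$\sum_tw_t\psi_i(\hat\epsilon_t)=\sum_tw_t\psi_i(\xi_t)-\sum_tw_tw_t^\top\psi_i'(\xi_t)\,\Delta+O\big(\max_t|w_t|\,|\Delta|^2\big).$$
The matrix $\sum_tw_tw_t^\top\psi_i'(\xi_t)-b_iI$ has conditional mean square at most $C(\omega+\zeta)$. Together with Steps 2 and 3, this shows that
$$\sum_tw_t\psi_i(\hat\epsilon_t)-\sum_tw_t\psi_i(\epsilon_t)+b_i\Delta$$
is negligible, uniformly for $i\le k_n$. Multiply by $\hat c_i$ and sum over $i$. Using $|\hat c|\le k_n^{3/2}$, Step 1 and (13), we obtain
$$\begin{aligned}n\hat{\mathcal I}^{1/2}(\tilde\beta-\beta)&=\Delta+\hat I_g^{-1}\Big\{\sum_tw_t\,c^\top\Psi(\epsilon_t)-c^\top b\,\Delta\Big\}+o_p(1)\\&=-I_g^{-1}\sum_tw_t\varphi(\epsilon_t)+o_p(1).\end{aligned}$$
Lindeberg's theorem, applied given the covariates, completes the proof. ∎
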